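\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The price of order reduction for constrained zonotopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to logarithmic factors, the worst-case volume ratio attainable when a constrained zonotope is replaced by a subset with fewer generators. Consider a full-dimensional constrained zonotope in $\R^n$ with $m=on$ generators, and let $0\le k\le m-n$. Convex optimization yields an inner-approximation with $m-k$ generators whose volume ratio (the $n$th root of the ratio of volumes) is at least $1/(450\ln(2o)\sqrt{1+k/o})$. Conversely, there are sets for which no inner-approximation with $m-k$ generators has volume ratio above $C\ln^{5/2}(2m)/\sqrt{1+k/o}$, however its generators and constraints are chosen. Degrees of freedom are much cheaper to remove: all auxiliary variables can be eliminated, without adding any inequality, with volume ratio at least $1/(75\ln(2o))$. As an application, affine control laws are within a logarithmic factor, in volume ratio, of the full backward reachable set of a disturbance-free linear system with box constraints.
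\end{abstract}

\section{Introduction}

Constrained zonotopes \cite{Scott} turn linear maps, Minkowski sums, and intersections of polytopes into simple matrix operations. The matrices grow with each sum and intersection. Recursions for backward reachable sets \cite{RK,Yang,Vinod} can therefore respect a size limit only if the current set is occasionally replaced by a simpler subset.

Raghuraman and Koeln \cite{RK} proposed such an order reduction. It deletes one generator and one constraint and rescales the result until it fits inside the original set. They measured its quality by the volume ratio on randomly generated examples. Related methods for zonotopes optimize a bound on the Hausdorff distance \cite{ST} or a surrogate for the volume \cite{Kousik}. These works leave open how much volume a reduction can be guaranteed to keep, and how much of the observed loss is unavoidable.

For zonotopes, little is unavoidable. By Talagrand's theorem \cite{Tal}, every zonotope in $\R^n$ is approximated within a factor $1+\epsilon$ by one with $O(\epsilon^{-2}n\log n)$ generators. This paper answers the corresponding question for constrained zonotopes. Let $\nu(n,m,k)$ be the infimum, over full-dimensional constrained zonotopes in $\R^n$ with $m$ generators, of the best volume ratio among inner-approximations with $m-k$ generators and any number of equality constraints. With $o=m/n$ and $0\le k\le m-n$, the main result is
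\begin{equation}\label{main}
\frac{1}{450\ln(2o)\sqrt{1+k/o}}\;\le\;\nu(n,m,k)\;\le\;\frac{C\ln(2o)\ln^{3/2}(2m)}{\sqrt{1+k/o}},
\end{equation}
where $C$ is an absolute constant. Specifically, it is shown that
\begin{enumerate}
\item[i)] every such set contains a polytope with at most $2m$ halfspaces and volume ratio at least $1/(75\ln(2o))$, found by one convex program (Theorem~\ref{thm:dof});
\item[ii)] $k$ generators can then be absorbed into the others, giving the lower bound in \eqref{main} (Theorem~\ref{thm:remove});
\item[iii)] no method can exceed the upper bound in \eqref{main}, whatever its running time (Theorem~\ref{thm:limit}).
\end{enumerate}
The upper bound is informative once $k/o$ exceeds a constant multiple of $\ln^5(2m)$. For example, let $m\ge 2n$ be polynomial in $n$. Removing one percent of the generators can then force the volume ratio down to $n^{-1/2}$, up to logarithmic factors. A single parallelotope always achieves the order $n^{-1/2}$, by Ball's bound on the largest inscribed ellipsoid \cite{Ball}.

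The closest earlier impossibility results use random polytopes in the manner of Gluskin \cite{Gluskin}, as does the present one. Khrabrov \cite{Khr} treats volume ratios with respect to linear images of a fixed body. Litvak, Rudelson, and Tomczak-Jaegermann \cite{LRT} find bodies that are far, in Banach--Mazur distance, from all projections of polytopes with $r$ facets. Their argument counts all such projections. These have about $r^2$ parameters, whereas $m$ halfspaces have about $mn$, so this type of count stops near $r=\sqrt{mn}$. For exact representations, Kwan, Sauermann, and Zhao \cite{KSZ} construct polytopes of low dimension whose lifts are almost as large, on a logarithmic scale, as their vertex lists. Exponential lower bounds for approximate lifts of combinatorial polytopes are also known \cite{PP}. The bound in \eqref{main} requires finer resolution than these results provide, since it compares $m$ with $m-k$ even when $k$ is a vanishing fraction of $m$.

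On the constructive side, the convex program used here is the inscribed ellipsoid problem with an affine decision rule of Zhen and den Hertog \cite{Zhen}. Its analysis replaces a nonlinear map by its linear part under the Gaussian measure, an idea from the theory of $K$-convexity \cite{Pisier}. For polytopes given by halfspaces, volume estimates based on inscribed ellipsoids and Gaussian arguments appear in \cite{BP,GLSq}. The contribution of Theorem~\ref{thm:dof} is a volume guarantee for a polytope inside a \emph{projection}.

Section~\ref{sec:prelim} collects notation and known facts. Sections~\ref{sec:dof} and~\ref{sec:remove} give the two reduction steps, and Section~\ref{sec:limit} proves the upper bound. Section~\ref{sec:reach} applies the results to backward reachable sets, and Section~\ref{sec:concl} concludes.

\section{Notation and Preliminaries}\label{sec:prelim}

A constrained zonotope in $\R^n$ is a set
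\[
Z_c=\{G,c,A,b\}=\{G\xi+c \mid \|\xi\|_\infty\le1,\ A\xi=b\},\qquad G\in\R^{n\times m}.
\]
It has $m$ generators and $n_c$ constraints, the rows of $A$, which are taken to be independent. Its order is $o=m/n$ and its degrees-of-freedom order is $o_d=(m-n_c)/n$. Volume is denoted by $V$, and the volume ratio of $Z_r\subseteq Z_c$ is $V_r=(V(Z_r)/V(Z_c))^{1/n}$.

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$, and $\Pi_E$ is the orthogonal projector onto a subspace $E$. The absolute convex hull of vectors $w_i$ is $\{\sum t_iw_i \mid \sum|t_i|\le1\}$. Throughout, $g$ is a standard Gaussian vector of the appropriate length. The letter $C$ is an absolute constant that may change between occurrences, while $C_1,C_2,C_3$ are fixed.

For $W\in\R^{r\times n}$, let $S(W)=\{y \mid \|Wy\|_\infty\le1\}$. By linear programming duality,
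\begin{equation}\label{duality}
S(W)\subseteq S(U)\iff U=\Gamma W\ \text{ for some $\Gamma$ whose rows have 1-norm at most }1.
\end{equation}
If $W$ has rank $n$ and the rows of $A_W$ form a basis of its left null space, then
\begin{equation}\label{cgrep}
x_0+MS(W)=\{MW^\dagger,x_0,A_W,0\}.
\end{equation}
This representation has $r$ generators, $r-n$ constraints, and $o_d=1$.

The following known facts are used.
\begin{enumerate}
\item[(F1)] \emph{Knothe map} \cite{Knothe}. For a convex body $P\subset\R^n$ there is a measurable map $u:\R^n\to P$ with the following properties. The component $u_i(g)$ depends only on $g_1,\dots,g_i$, it is increasing and continuously differentiable in $g_i$, and $\prod_i\partial_iu_i(g)=V(P)(2\pi)^{-n/2}e^{-\|g\|^2/2}$.
\item[(F2)] \emph{Concentration} \cite{Ledoux}. A $\lambda$-Lipschitz function of $g$ has variance at most $\lambda^2$. It deviates from its mean, or from its median, by $t$ or more in a given direction with probability at most $e^{-t^2/(2\lambda^2)}$.
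\item[(F3)] \emph{Gordon's inequality} \cite{Gordon}. Let $H$ have independent standard Gaussian entries, let $\|T\|\le1$, and let $\Omega$ be a nonempty closed subset of the unit sphere. Then
\[
\E\min_{z\in\Omega}\|THz\|\ge\E\|Tg\|-w(\Omega),\qquad w(\Omega)=\E\max_{z\in\Omega}g^Tz.
\]
By (F2), the minimum is therefore at least $\|T\|_F-w(\Omega)-3$ with probability greater than $1/2$.
\end{enumerate}

\begin{lem}[cf.\ \cite{BP}]\label{lem:slab}
Let $o\ge1$. If $W$ has $n$ columns and at most $on$ rows, each of norm at most $D$, then $V(S(W))^{1/n}\ge\sqrt\pi/(2D\sqrt{\ln(2o)})$.
\end{lem}
\begin{proof}
Put $t=\sqrt{2\ln(2o)}$. Each slab defining $tD\,S(W)$ has Gaussian measure at least $1-e^{-t^2/2}=1-1/(2o)$. By \v{S}id\'ak's inequality \cite{Sidak}, an intersection of symmetric slabs has at least the product of their Gaussian measures, which here is at least $2^{-n}$. The Gaussian density is at most $(2\pi)^{-n/2}$, so $tD\,V(S(W))^{1/n}\ge\sqrt{2\pi}/2$.
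\end{proof}

\section{Degrees-of-Freedom Reduction}\label{sec:dof}

This section reduces $o_d$ to its minimum value of one by restricting $\xi$ to an $n$-dimensional affine subspace. The subspace is $\{\xi_0+Xy \mid y\in\R^n\}$, where $\xi_0\in\R^m$ and $X\in\R^{m\times n}$, with rows $X_i$, solve the convex program
\begin{equation}\label{program}
\begin{aligned}
\max_{\xi_0,X}\quad&\ln\det(GX)\\
\text{s.t.}\quad&GX=(GX)^T\succ0,\quad A\xi_0=b,\quad AX=0,\\
&\|X_i\|\le1-|\xi_{0,i}|,\quad i=1,\dots,m.
\end{aligned}
\end{equation}

\begin{lem}\label{lem:det}
If $Z_c$ is full-dimensional, then \eqref{program} has an optimal solution, and $M=GX$ satisfies
\[
V(Z_c)^{1/n}\le64\sqrt{\ln(2o)}\,(\det M)^{1/n}.
\]
If $b=0$, the factor $64\sqrt{\ln(2o)}$ can be replaced by $2\sqrt e$.
\end{lem}
\begin{proof}
Multiplying $X$ on the right by an orthogonal matrix preserves $|\det GX|$ and every constraint except the first. By polar decomposition and compactness, it suffices to find a pair that satisfies the other constraints and has large $|\det GX|$.

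Let $\Xi=\{\xi \mid \|\xi\|_\infty\le1,\ A\xi=b\}$, and let $\Xi'\subseteq\Xi$ be a polytope with $V(G\Xi')>0$. Let $u$ be the Knothe map of $G\Xi'$, and let $\xi(g)$ be the point of least norm in $\Xi'$ with $G\xi(g)=u(g)$. Set $\bar X=\E[\xi(g)g^T]$, so that $A\bar X=0$. The matrix $G\bar X=\E[u(g)g^T]$ is lower triangular, and integration by parts shows that its diagonal entries are $\E\,\partial_iu_i$. Jensen's inequality and (F1) give
\begin{equation}\label{knothe}
\det(G\bar X)\ge\exp\Big(\E\ln\prod_i\partial_iu_i\Big)=(2\pi e)^{-n/2}\,V(G\Xi').
\end{equation}

If $b=0$, take $\Xi'=\Xi$. Since $|\xi_i(g)|\le1$, each row of $\bar X$ has norm at most $\E|g_1|=\sqrt{2/\pi}$. The pair $\xi_0=0$, $X=\sqrt{\pi/2}\,\bar X$ gives the factor $2\sqrt e$.

In general, let $s_j(\xi)$ denote those of the $2m$ slacks $1\pm\xi_i$ that do not vanish identically on $\Xi$. Let $\xi^*$ maximize $\sum_j\ln s_j$ over $\Xi$, and put $s_j^*=s_j(\xi^*)>0$. First-order optimality gives $\sum_js_j/s_j^*\le2m$ on $\Xi$. With $\kappa=(4o)^2$, the set $\Xi$ is therefore covered by the cells
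\[
\{\xi\in\Xi \mid \kappa z_j\le s_j(\xi)/s_j^*\le\kappa(z_j+1)\ \text{for all }j\},
\]
where the $z_j$ are nonnegative integers with sum at most $h=\lfloor2m/\kappa\rfloor$. The number of cells is at most
\[
\binom{2m+h}{h}=\sum_i\binom{2m}{i}\binom hi\le\sum_i\frac{(2mh)^i}{(i!)^2}\le e^{2\sqrt{2mh}}\le e^n.
\]
Choose a cell $\Xi'$ with $V(G\Xi')\ge e^{-n}V(Z_c)$.

Put $\tau=\sqrt{2\ln\kappa}\ge1$. For each $j$, the variable $t=s_j(\xi(g))/s_j^*-\kappa z_j$ lies in $[0,\kappa]$. For every unit vector $v$,
\[
\E[t\,v^Tg]\le\tau\,\E t+\kappa\,\E\max(v^Tg-\tau,0)\le\tau\,\E t+\kappa e^{-\tau^2/2}\le\tau(\E t+1).
\]
Hence $\|\E[s_j(\xi(g))g]\|\le2\tau s_j(\xi_0)$, where $\xi_0=(\E\xi(g)+\xi^*)/2$. If a slack vanishes identically, the corresponding row of $\bar X$ is zero. Thus $\xi_0$ and $X=\bar X/(2\tau)$ satisfy the required constraints. The claim follows from \eqref{knothe} and $2\tau e\sqrt{2\pi e}\le64\sqrt{\ln(2o)}$.
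\end{proof}

Given an optimal solution, let $U$ have rows $X_i/(1-|\xi_{0,i}|)$, with a zero row when the denominator vanishes. These rows have norm at most one, and $U$ has rank $n$ because $M$ is invertible. With $x_0=G\xi_0+c$,
\begin{equation}\label{section}
x_0+MS(U)\ \subseteq\ Z_s:=\{x \mid \|\xi_0+XM^{-1}(x-x_0)\|_\infty\le1\}\ \subseteq\ Z_c.
\end{equation}

\begin{thm}\label{thm:dof}
Let $Z_c\subset\R^n$ be a full-dimensional constrained zonotope with $m=on$ generators. The subset $Z_s$ in \eqref{section} has $m$ generators and $o_d=1$, is an intersection of at most $2m$ halfspaces, and satisfies
\[
V_r\ge\frac1{75\ln(2o)}.
\]
If $b=0$, then $V_r\ge1/(4\sqrt{\ln(2o)})$.
\end{thm}
\begin{proof}
The set $Z_s$ is obtained from $Z_c$ by imposing the $m-n$ independent equations that describe $\xi_0+X\R^n$. By \eqref{section}, $V(Z_s)\ge\det M\cdot V(S(U))$. Apply Lemma~\ref{lem:slab} with $D=1$ and Lemma~\ref{lem:det}.
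\end{proof}

For bounded order, the volume ratio is thus bounded below independently of the dimension. Some dependence on the order is necessary for reductions of this form.

\begin{exmp}
Let $Z$ be the zonotope with generators $2^{-n}\varepsilon$, $\varepsilon\in\{-1,1\}^n$. By Khintchine's inequality it contains a ball of radius $1/\sqrt2$, so $V(Z)^{1/n}\ge1/(C\sqrt n)$. Restrict $\xi$ to an $n$-dimensional affine subspace with full-dimensional image $Z_s$. By Brunn's theorem, translating the subspace to the origin does not decrease $V(Z_s)$. Then $\xi_\varepsilon=\psi_\varepsilon^Tx$ for vectors $\psi_\varepsilon$ with $\E[\varepsilon\psi_\varepsilon^T]=I$, where $\varepsilon$ is uniform. In the norm with unit ball $Z_s$, every matrix $T$ satisfies
\[
\tr T=\E\,\psi_\varepsilon^TT\varepsilon\le\E\|T\varepsilon\|_{Z_s}\le\sqrt{\pi/2}\;\E\|Tg\|_{Z_s}.
\]
Pisier's $\ell$-position estimate and Urysohn's inequality \cite{Pisier} provide $T\succ0$ with $\det T=1$ and $\E\|Tg\|_{Z_s}\le C\ln(2n)V(Z_s)^{-1/n}$. Since $\tr T\ge n$, it follows that $V_r\le C\ln(2n)/\sqrt n$. Here $\ln(2o)$ is of order $n$, so the bound for $b=0$ is attained up to a factor $C\ln(2n)$.
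\end{exmp}

\section{Generator Removal}\label{sec:remove}

By \eqref{cgrep} and \eqref{section}, removing generators amounts to replacing $U$ by a matrix $W$ with fewer rows and $S(W)\subseteq S(U)$. Lemma~\ref{lem:slab} controls the volume as long as the new rows are short. The following lemma provides such rows by means of Lewis' change of basis \cite{Lewis}.

\begin{lem}\label{lem:absorb}
Let $u_1,\dots,u_n$ have norm at most one, and let $L$ be a subspace of their span with dimension $s$. There are vectors $w_1,\dots,w_n$ of norm at most $2(1+\sqrt s)$ whose absolute convex hull contains every $u_i$ and the unit ball of $L$.
\end{lem}
\begin{proof}
The case $s=0$ is trivial. Otherwise choose $a_i\in L$ with $\sum_i(a_i^Th)u_i=h$ for all $h\in L$. These vectors span $L$. Let $\Theta$ maximize $\ln\det\Theta$ over positive definite operators on $L$, subject to $\sum_i\|\Theta a_i\|\le s$. Write $\Theta a_i=\lambda_ih_i$ with $\lambda_i\ge0$ and unit vectors $h_i\in L$. By polar decomposition, $\Theta$ also maximizes $|\det\Theta|$ over all operators on $L$ that satisfy the constraint. Differentiating along $(I+tT)\Theta$ for arbitrary $T$ gives
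\[
\sum_i\lambda_i=s,\qquad\sum_i\lambda_ih_ih_i^T=\Pi_L.
\]
For $h\in L$, these identities and the Cauchy--Schwarz inequality yield
\[
\sum_i\lambda_i(h_i^Th)\,(u_i+h_i)=(\Theta+I)h,\qquad\sum_i\lambda_i|h_i^Th|\le\sqrt s\,\|h\|.
\]
Since $\|(\Theta+I)^{-1}\|\le1$, the unit ball of $L$ lies in $\sqrt s$ times the absolute convex hull of the vectors $u_i+h_i$. Hence $u_i=(u_i+h_i)-h_i$ lies in $1+\sqrt s$ times that hull. Take $w_i=(1+\sqrt s)(u_i+h_i)$.
\end{proof}

\begin{thm}\label{thm:remove}
Let $Z_c\subset\R^n$ be a full-dimensional constrained zonotope with $m=on$ generators, and let $0\le k\le m-n$. There is a constrained zonotope $Z_r\subseteq Z_c$ with $m-k$ generators, $m-k-n$ constraints, and
\[
V_r\ge\frac1{450\ln(2o)\sqrt{1+k/o}}.
\]
It is obtained from \eqref{program} and at most $o$ instances of the convex program in Lemma~\ref{lem:absorb}.
\end{thm}
\begin{proof}
Let $r=m-k$ and $q=\lfloor r/n\rfloor\ge r/(2n)$. Write $k=k_1+\dots+k_q$ with $0\le k_i\le\lceil k/q\rceil$. Since $qn+k\le m$, the rows of $U$ contain disjoint blocks of sizes $n+k_i$. In block $i$, choose $n$ rows with the same span as the whole block, and let $L$ be the span of the other $k_i$ rows. Replace the block by the $n$ vectors from Lemma~\ref{lem:absorb}.

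The resulting matrix $W$ has $r$ rows, whose absolute convex hull contains all rows of $U$. Hence $W$ has rank $n$, and $Z_r=x_0+MS(W)\subseteq Z_c$ by \eqref{duality} and \eqref{section}. Its representation is \eqref{cgrep}. In every block,
\[
\dim L\le\min(n,\,1+2nk/r)\le1+4k/o,
\]
as is seen by treating $k\le m/2$ and $k>m/2$ separately. Every row of $W$ therefore has norm at most $D=6\sqrt{1+k/o}$. Lemmas~\ref{lem:slab} and~\ref{lem:det} give the bound.
\end{proof}

\begin{rem}
If $Z_c$ has $o_d=1$, then exactly $k$ generators and $k$ constraints are removed, as in $k$ steps of the method in \cite{RK}. If $o_d>1$, the number of constraints can increase. The constraints need not be stored, since $Z_r$ is determined by $x_0$ and the $r\times n$ matrix $WM^{-1}$.
\end{rem}

\section{Limits of Order Reduction}\label{sec:limit}

This section shows that Theorem~\ref{thm:remove} is optimal up to logarithmic factors.

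\begin{thm}\label{thm:limit}
For all $n\ge1$, $m=on\ge n$, and $0\le k\le m-n$, there is a full-dimensional constrained zonotope $Z_c\subset\R^n$ with $m$ generators and $o_d=1$ such that every constrained zonotope $Z_r\subseteq Z_c$ with at most $m-k$ generators satisfies
\[
V_r\le\frac{C\ln(2o)\ln^{3/2}(2m)}{\sqrt{1+k/o}}.
\]
\end{thm}

The case $k=0$ is trivial. Assume $k\ge1$, and put $r=m-k$ and $\ell=\ln(2m)>1$. The set is $S(H)$, where $H\in\R^{m\times n}$ has independent standard Gaussian entries.

The proof has the following plan. Section~\ref{sec:dof}, applied to $Z_r$, gives a factorization $HM=\Gamma U$ in which $\Gamma$ has only $r$ columns. The left null space of $\Gamma$ then contains $k$ directions orthogonal to all $n$ columns of $H$. A sparse matrix has too few parameters to produce such a coincidence. However, if $Z_r$ has large volume, then a regularized version of $\Gamma$ can be made sparse while barely moving its left null space.

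\subsection{Sparsification}

In the next lemma, $\|\cdot\|_*$ is a norm on row vectors of length $m+r$ that comes from an inner product and satisfies $\|y\|_*\ge\|y\|$. For a matrix $Y$, $\|Y\|_*^2$ is the sum of the squared norms of its rows. The proof forces sparsity through the second-order optimality condition of a concave penalty, a device familiar from sparse regression \cite{CXY}.

\begin{lem}\label{lem:sparse}
Let the first $m$ rows of $F\in\R^{(m+r)\times r}$ have 1-norm at most one. Suppose that $PF=I$, where the rows of $P$ satisfy $\|p_i\|_*\le K$ and $K\ge1$. Let $YF=0$, and let $\eta>0$ be the Frobenius norm of the first $m$ columns of $Y$. For $0<\epsilon\le1$ there are $\tilde F$ and $\tilde Y$ with $\tilde Y\tilde F=0$ such that:
\begin{enumerate}
\item[(i)] $\tilde F$ has the same last $r$ rows as $F$. Its first $m$ rows have 1-norm at most one and contain at most $200K^2m\ell^2/\epsilon^2$ nonzero entries in total.
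\item[(ii)] $\|\tilde Y-Y\|_*\le\epsilon\eta$, and the rows of $\tilde Y-Y$ lie in the row space of $P$.
\end{enumerate}
\end{lem}
\begin{proof}
Call $(\tilde F,\tilde P,\tilde Y)$ admissible if the following hold: $\tilde P\tilde F=I$ and $\tilde Y\tilde F=0$; the rows of $\tilde P$ and $\tilde Y-Y$ lie in the row space of $P$; and $\tilde F$ satisfies (i) apart from the sparsity bound. With $t=\lceil\ell\rceil$, minimize $\Phi_0+\Phi_1+\Phi_2$ over admissible triples, where
\[
\Phi_0=\frac1{m\ell}\sum_{j\le m,\,i\le r}|\tilde F_{ji}|\ln\frac1{|\tilde F_{ji}|},\qquad
\Phi_1=\frac1t\ln\Big(1+\sum_i\frac{\|\tilde p_i\|_*^{2t}}{K^{2t}}\Big),\qquad
\Phi_2=\frac{2\|\tilde Y-Y\|_*^2}{\epsilon^2\eta^2}.
\]
All three terms are nonnegative and continuous, and the sublevel sets of their sum are compact, so a minimizer exists. At $(F,P,Y)$ one has $\Phi_0,\Phi_1\le\ln(r+1)/\ell\le1$ and $\Phi_2=0$. At the minimizer each term is therefore at most $2$. This gives (ii) and $\|\tilde p_i\|_*\le eK$.

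Fix $j\le m$, let $e_j$ be the $j$th unit vector, and let row $j$ of $\tilde F$ have $s_j$ nonzero entries. Consider vectors $v\in\R^r$ supported on those entries and satisfying
\[
v^T\tilde Pe_j=0,\qquad\sum_i\operatorname{sign}(\tilde F_{ji})\,v_i=0.
\]
They form a space of dimension at least $s_j-2$. Put $q=v^T\tilde P$. Since $q\tilde F=v^T$ and $qe_j=0$,
\[
(I-xe_jq)(\tilde F+xe_jv^T)=\tilde F\qquad\text{for all }x\in\R.
\]
Hence $\big(\tilde F+xe_jv^T,\ \tilde P(I-xe_jq),\ \tilde Y(I-xe_jq)\big)$ is admissible for small $|x|$. Along this line, the second derivatives at $x=0$ satisfy
\[
\Phi_0''=-\frac1{m\ell}\sum_i\frac{v_i^2}{|\tilde F_{ji}|},\qquad\Phi_1''+\Phi_2''\le\omega_j\|q\|_*^2,
\]
where the first sum runs over the support of row $j$ and
\[
\omega_j=4t\,\frac{\sum_i\|\tilde p_i\|_*^{2t-2}\tilde P_{ij}^2}{K^{2t}+\sum_i\|\tilde p_i\|_*^{2t}}+\frac{4\|\tilde Ye_j\|^2}{\epsilon^2\eta^2}.
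\]
The bound on $\Phi_1''$ uses the concavity of the logarithm and the fact that the second derivative of $\|p+xy\|_*^{2t}$ at zero is at most $4t^2\|p\|_*^{2t-2}\|y\|_*^2$. Now $\sum_j\tilde P_{ij}^2\le\|\tilde p_i\|_*^2$ and $\sum_{j\le m}\|\tilde Ye_j\|^2\le4\eta^2$, so
\[
\sum_{j\le m}\omega_j\le4t+16/\epsilon^2.
\]

Substitute $v_i=|\tilde F_{ji}|^{1/2}z_i$. Minimality gives
\[
\frac{\|z\|^2}{m\ell}\le\omega_j\Big\|\sum_iz_i|\tilde F_{ji}|^{1/2}\tilde p_i\Big\|_*^2
\]
on a space of dimension at least $s_j-2$. Sum over an orthonormal basis of that space, and bound the right side by the full trace of the quadratic form. This yields
\[
\frac{s_j-2}{m\ell}\le\omega_j\sum_i|\tilde F_{ji}|\,\|\tilde p_i\|_*^2\le e^2K^2\omega_j.
\]
Thus $\sum_js_j\le2m+e^2K^2m\ell(4t+16/\epsilon^2)\le200K^2m\ell^2/\epsilon^2$.
\end{proof}

\subsection{Gaussian Estimates}

For $B\in\R^{m\times r}$, define
\[
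R_B=(I+BB^T)^{-1},\qquad f(B)=\tr R_B=k+\tr(I+B^TB)^{-1}.
\]
The number $f(B)\ge k$ is a soft count of the directions on which $B^T$ is small. The next lemma gives one estimate when this count is below $n$ and another when it is near or above $n$.

\begin{lem}\label{lem:gauss}
There is an absolute constant $C_1\ge1$ with the following property. Let $1\le j\le n$ and $\delta=j/(10n)$, and suppose that $\delta^3k/o\ge C_1$. With probability at least $1-e^{-m}$, the following hold for every $B\in\R^{m\times r}$ with entries in $[-m,m]$ and at most $\delta^3kn/(C_1\ell)$ nonzero entries.
\begin{enumerate}
\item[(a)] If $f(B)\le(1-\delta)n$, then $\|Y[B\ \ H/\sqrt n\,]\|_F\ge\delta\sqrt k/100$ for every $Y$ with $\lceil k/2\rceil$ orthonormal rows.
\item[(b)] If $f(B)\ge(1-3\delta)n$, then $\|R_B^{1/2}H\Pi_E\|_F\ge\delta\sqrt{jf(B)}/100$ for every $j$-dimensional subspace $E\subseteq\R^n$.
\end{enumerate}
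\end{lem}
\begin{proof}
Since $k/o\le n$, the hypothesis gives $\delta^2n\ge C_1$. First fix $B$ and write $f=f(B)$.

Suppose that $f\le(1-\delta/2)n$, and let $\Omega$ be the set of unit vectors $z$ with $\|B^Tz\|^2\le\delta/4$. If $\Omega$ is nonempty, then $\|R_B^{-1/2}z\|^2\le1+\delta/4$ on $\Omega$, so
\[
w(\Omega)\le\sqrt{(1+\delta/4)f}\le(1-\delta/8)\sqrt n.
\]
By (F3), with probability greater than $1/2$, all $z\in\Omega$ satisfy $\|H^Tz\|\ge\delta\sqrt n/16$. On that event, $\|z^T[B\ \ H/\sqrt n\,]\|\ge\delta/16$ for every unit vector $z$. The minimum over $Y$ in (a) is thus an $n^{-1/2}$-Lipschitz function of $H$ with median at least $\delta\sqrt{k/2}/16$. By (F2), it is at least half of this value except with probability $\exp(-\delta^2kn/4096)$.

Suppose that $f\ge(1-4\delta)n$, and fix a subspace $E_0\subset\R^n$ of dimension
\[
n-\lceil j/2\rceil\le(1-5\delta)n\le(1-\delta)f.
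\]
By (F3), with probability greater than $1/2$, all unit vectors $z\in E_0$ satisfy
\[
\|R_B^{1/2}Hz\|\ge\sqrt f-\sqrt{(1-\delta)f}-3\ge\delta\sqrt f/4.
\]
Every $j$-dimensional $E$ meets $E_0$ in dimension at least $\lfloor j/2\rfloor\ge j/4$. The minimum over $E$ in (b) is thus a 1-Lipschitz function of $H$ with median at least $\delta\sqrt{jf}/8$. It is at least half of this value except with probability $\exp(-\delta^2jf/512)$.

Since $f\ge k$, both failure probabilities are at most $\exp(-\delta^3kn/4096)$. Among the matrices in the statement, at most $\exp(6\delta^3kn/C_1)$ have all entries in $m^{-3}\mathbb Z$. Because $\delta^3kn\ge C_1m$, a union bound gives both estimates for all these grid matrices with probability at least $1-e^{-m}$, provided that $C_1$ is large.

Finally, rounding the entries of $B$ toward zero produces a grid matrix within $m^{-2}$ in spectral norm. This changes the norm in (a) by at most $m^{-2}\sqrt k$. It changes $I+BB^T$, and hence $R_B$, by a factor $1\pm Cm^{-2}$ in the semidefinite order. Since $m^{-2}\le\delta/\sqrt{C_1}$, the slack in the hypotheses and conclusions above absorbs these changes.
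\end{proof}

\subsection{Factorizations of Gaussian Matrices}

\begin{lem}\label{lem:rigid}
There is an absolute constant $C_3$ such that, if $k/o\ge C_3\ell^3$, the following holds with probability at least $1/2$. The matrix $H$ has rank $n$ and rows of norm at most $2\sqrt n$. Moreover, suppose that $HM=\Gamma U$, where the rows of $\Gamma\in\R^{m\times r}$ have 1-norm at most one and the rows of $U\in\R^{r\times n}$ have Euclidean norm at most one. Then
\[
|\det M|^{1/n}\le\frac{C\ell^{3/2}}{\sqrt{nk/o}}.
\]
\end{lem}
\begin{proof}
For $1\le j\le n$, put
\[
\delta_j=\frac j{10n},\qquad K_j^2=\frac{\delta_j^5\,k}{C_2\,o\,\ell^3},\qquad C_2=400\cdot300^2\,C_1.
\]
Consider the event that Lemma~\ref{lem:gauss} holds for every $j$ with $K_j\ge1$, that the rows of $H$ have norm at most $2\sqrt n$, and that
\begin{equation}\label{typical}
\|H\|\le3\sqrt m,\qquad\det(H^TH)\ge(m/C)^n.
\end{equation}
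All conditions except the last fail with total probability at most $ne^{-m}+me^{-n/2}+e^{-m/2}$, by (F2) and $\E\|H\|\le2\sqrt m$. This is small because $m\ge n\ge C_3\ell^3$. The determinant is a product of independent $\chi^2$ variables with $m,\dots,m-n+1$ degrees of freedom, and $\E(\chi_d^2)^{-1/4}\le Cd^{-1/4}$. Markov's inequality therefore gives the last condition with probability at least $0.9$.

Fix $H$ in this event, and take a factorization with $M$ invertible. The main claim is that
\begin{equation}\label{singular}
\sigma_j(M)\le\frac{300}{\delta_jK_j\sqrt j}\qquad\text{whenever }K_j\ge1.
\end{equation}
Fix such a $j$, and write $\delta=\delta_j$, $K=K_j$, $\epsilon=\delta/300$, and $\beta=1/\sigma_j(M)$. Let $E$ be spanned by the first $j$ left singular vectors of $M$, and let $W=UM^{-1}$. Then $H=\Gamma W$, and every row of $W\Pi_E$ has norm at most $\beta$.

\emph{Step 1: regularization.} Let $Q=I+HH^T/n$, $\Sigma_0=\Gamma^T\Gamma$, and $\Sigma_1=\Gamma^TQ^{-1}\Gamma$. The difference $\Sigma_0-\Sigma_1$ is positive semidefinite and has rank at most $n$. Let $\Lambda$ maximize
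\[
\ln\det(\Sigma_1+\Lambda)-K^2\tr\Lambda
\]
over diagonal matrices with $\Lambda_{ii}\ge1/(K^2m)$. The optimality conditions give
\begin{equation}\label{kkt}
[(\Sigma_0+\Lambda)^{-1}]_{ii}\le[(\Sigma_1+\Lambda)^{-1}]_{ii}\le K^2,
\end{equation}
with equality on the right unless $\Lambda_{ii}=1/(K^2m)$. Put $B=\Gamma\Lambda^{-1/2}$ and $f=f(B)=k+\tr[\Lambda(\Sigma_0+\Lambda)^{-1}]$. The matrices $\Lambda^{1/2}(\Sigma_i+\Lambda)^{-1}\Lambda^{1/2}$, $i=0,1$, lie between $0$ and $I$, and their difference has rank at most $n$. Therefore
\begin{equation}\label{trace}
K^2\tr\Lambda\le1+\tr[\Lambda(\Sigma_1+\Lambda)^{-1}]\le1+n+f-k\le n+f.
\end{equation}

Lemma~\ref{lem:sparse} will be applied twice, each time with a bound of at most $\sqrt2K$ on the left inverse, to
\[
F=\begin{bmatrix}\Gamma\\ \Lambda^{1/2}\end{bmatrix}.
\]
The rows of $N=R_B^{1/2}[I\ \ {-B}]$ form an orthonormal basis of the left null space of $F$, and the first $m$ columns of $N$ have Frobenius norm $\sqrt f$. In either application, let $\tilde\Gamma$ be the first $m$ rows of $\tilde F$, and put $\tilde B=\tilde\Gamma\Lambda^{-1/2}$. The left null space of $\tilde F$ then has the orthonormal basis $\hat N=R_{\tilde B}^{1/2}[I\ \ {-\tilde B}]$. The entries of $\tilde B$ are at most $K\sqrt m\le m$ in absolute value, and at most
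\[
400K^2m\ell^2/\epsilon^2=\delta^3kn/(C_1\ell)
\]
of them are nonzero. Thus Lemma~\ref{lem:gauss} applies to $\tilde B$. Also, if $\tilde N$ has $m$ rows and $\tilde N\tilde F=0$, then
\begin{equation}\label{stable}
\Big|\sqrt{f(\tilde B)}-\sqrt f\Big|\le\|\hat N^T\hat N-N^TN\|_F=\sqrt2\,\|N(I-\hat N^T\hat N)\|_F\le\sqrt2\,\|N-\tilde N\|_F.
\end{equation}
The first inequality compares the first $m$ columns of the two projectors, and the equality holds because they have the same rank.

\emph{Step 2: $f\ge(1-2\delta)n$.} Use the norm $\|y\|_*^2=y\diag(Q,I)y^T$ and the left inverse
\[
P=(\Sigma_1+\Lambda)^{-1}[\Gamma^TQ^{-1}\ \ \Lambda^{1/2}].
\]
Since $P\diag(Q,I)P^T=(\Sigma_1+\Lambda)^{-1}$, \eqref{kkt} gives $\|p_i\|_*\le K$. Choose $N_0$ with $k$ orthonormal rows and $N_0\Gamma=0$, so that $N_0H=0$. Apply Lemma~\ref{lem:sparse} to the matrix obtained by stacking $N/\sqrt f$ and $[N_0\ \ 0]/\sqrt k$, for which $\eta=\sqrt2$. After rescaling, this gives matrices $\tilde N$ and $[Y_0\ \ {-Y_0\tilde B}]$ that annihilate $\tilde F$ and satisfy
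\[
\|\tilde N-N\|_F^2\le2\epsilon^2f,\qquad\|Y_0-N_0\|_F^2+\|Y_0[\tilde B\ \ H/\sqrt n\,]\|_F^2\le2\epsilon^2k.
\]
At most $8\epsilon^2k\le k/2$ singular values of $Y_0$ are below $1/2$. Hence there is $T$ with $\|T\|\le2$ such that $TY_0$ has $\lceil k/2\rceil$ orthonormal rows, and
\[
\|TY_0[\tilde B\ \ H/\sqrt n\,]\|_F\le2\sqrt2\,\epsilon\sqrt k<\delta\sqrt k/100.
\]
Lemma~\ref{lem:gauss}(a) forces $f(\tilde B)>(1-\delta)n$. By \eqref{stable}, $f(\tilde B)\le(1+2\epsilon)^2f$, and so $f\ge(1-2\delta)n$.

\emph{Step 3: proof of \eqref{singular}.} Apply Lemma~\ref{lem:sparse} afresh with $Y=N$, $P=F^\dagger$, and
\[
\|y\|_*^2=\|y\|^2+(K/\beta)^2\,\|yFW\Pi_E\|^2.
\]
Here $PP^T=(\Sigma_0+\Lambda)^{-1}$ and $PFW\Pi_E=W\Pi_E$, so $\|p_i\|_*\le\sqrt2K$. The lemma gives new matrices $\tilde B$ and $\tilde N$ with $\|\tilde N-N\|_*\le\epsilon\sqrt f$. By \eqref{stable} and Step 2,
\[
f(\tilde B)\ge(1-4\epsilon)f\ge\max\big((1-3\delta)n,\ f/2\big).
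\]

The rows of $\tilde N-N$ lie in the row space of $F^\dagger$, which is orthogonal to the rows of $N$. Hence $\tilde N\tilde N^T\succeq I$. It follows that $\tilde N=T\hat N$ for a square matrix $T$ whose singular values are all at least one. Since $NF=0$,
\[
\|\hat NFW\Pi_E\|_F\le\|\tilde NFW\Pi_E\|_F=\|(\tilde N-N)FW\Pi_E\|_F\le\frac\beta K\,\epsilon\sqrt f.
\]
On the other hand, $\hat NFW=R_{\tilde B}^{1/2}H-R_{\tilde B}^{1/2}\tilde B\Lambda^{1/2}W$ and $\|R_{\tilde B}^{1/2}\tilde B\|\le1$. Using \eqref{trace} and $f\ge0.8n$,
\[
\|R_{\tilde B}^{1/2}H\Pi_E\|_F\le\frac\beta K\,\epsilon\sqrt f+\beta\sqrt{\tr\Lambda}\le\frac\beta K\big(\epsilon\sqrt f+\sqrt{n+f}\big)\le\frac{2\beta\sqrt f}K.
\]
By Lemma~\ref{lem:gauss}(b), the left side is at least $\delta\sqrt{jf/2}/100$. This proves \eqref{singular}.

\emph{Step 4: the determinant.} The indices with $K_j<1$ form an initial segment $1,\dots,j_0$, possibly empty. Suppose that $j_0\ge1$. The rows of $HM=\Gamma U$ have norm at most one, so $\|HM\|_F^2\le m$. The product of the $j_0$ largest singular values of $HM$ is therefore at most $(m/j_0)^{j_0/2}$. By \eqref{typical}, the product of the $j_0$ smallest singular values of $H$ is at least $C^{-n}m^{j_0/2}$. Thus
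\[
\prod_{j\le j_0}\sigma_j(M)\le C^nj_0^{-j_0/2}\le C^n\prod_{j\le j_0}\frac1{\delta_jK_j\sqrt j}.
\]
Combine this with \eqref{singular}. The lemma follows from
\[
\frac1{\delta_jK_j\sqrt j}\le\frac{C(n/j)^4\ell^{3/2}}{\sqrt{nk/o}},\qquad\prod_{j=1}^n\frac nj\le e^n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
If $k/o<C_3\ell^3$, the claimed bound exceeds one for a suitable $C$. Otherwise take $H$ as in Lemma~\ref{lem:rigid} and set $Z_c=S(H)$. By \eqref{cgrep}, this set has $m$ generators and $o_d=1$. By Lemma~\ref{lem:slab},
\[
V(Z_c)^{1/n}\ge\frac1{C\sqrt{n\ln(2o)}}.
\]

Let $Z_r\subseteq Z_c$ have positive volume and, after padding with zero generators, exactly $r$ generators. Apply Lemma~\ref{lem:det} and \eqref{section} to $Z_r$. This gives $x_0$, $M$, and $U\in\R^{r\times n}$, with rows of norm at most one, such that
\[
x_0+MS(U)\subseteq S(H),\qquad V(Z_r)^{1/n}\le64\sqrt{\ln(2o)}\,(\det M)^{1/n}.
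\]
Both $S(U)$ and $S(H)$ are convex and symmetric about the origin, so $MS(U)\subseteq S(H)$. By \eqref{duality}, $HM=\Gamma U$, where the rows of $\Gamma$ have 1-norm at most one. Lemma~\ref{lem:rigid} now gives $V_r\le C\ln(2o)\ell^{3/2}/\sqrt{k/o}$, and $k/o\ge1$.
\end{proof}

\begin{rem}
Theorem~\ref{thm:limit} also limits exact redundancy removal. Taking $k$ to be a large constant multiple of $o\ell^5$ shows that some sets with $m$ generators have no exact representation with fewer than $(1-C\ell^5/n)m$ generators. The statement is empty in fixed dimension, where random polytopes are known to have much smaller lifts \cite{KSZ}.
\end{rem}

\section{Application to Reachability Analysis}\label{sec:reach}

This section considers the waysets used for hierarchical control in \cite{RK}. Let $x(t+1)=A_sx(t)+B_su(t)$, and let $\mathcal X\subset\R^n$ and $\mathcal U\subset\R^{n_u}$ be bounded boxes. For a horizon $N$ and a target $x^*$, the wayset consists of the states $x(0)$ from which some inputs achieve $x(N)=x^*$ while keeping $x(t)\in\mathcal X$ and $u(t)\in\mathcal U$ for $0\le t<N$. In general, these inputs depend nonlinearly on $x(0)$.

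\begin{cor}
Suppose that the wayset is full-dimensional, and let $o=N(1+n_u/n)$. Program \eqref{program} yields an affine law $u(t)=L_tx(0)+v_t$ that meets all constraints and reaches the target from every state in a polytope with at most $2N(n+n_u)$ halfspaces. Relative to the wayset, this polytope has $V_r\ge1/(75\ln(2o))$. If both boxes are centered at the origin and $x^*=0$, then $V_r\ge1/(4\sqrt{\ln(2o)})$.
\end{cor}
\begin{proof}
Let $\xi$ collect $x(t)$ and $u(t)$ for $0\le t<N$, with each box written as an affine image of a unit cube. The dynamics and the terminal condition are linear equations in $\xi$, and $x(0)$ is an affine function of $\xi$. The wayset is thus a constrained zonotope with $N(n+n_u)$ generators, and $b=0$ in the centered case. On the set $Z_s$ of Theorem~\ref{thm:dof}, \eqref{section} gives a feasible $\xi$ that is affine in $x(0)$.
\end{proof}

For comparison, affine policies can lose a factor of the order of the square root of the dimension in two-stage problems with a worst-case objective \cite{BG}. In the present setting, the loss in volume ratio is at most logarithmic in the horizon. When $n_u\le n$, the bound does not depend on the state dimension.

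\section{Conclusions and Future Work}\label{sec:concl}

Removing $k$ generators from a constrained zonotope of order $o$ has an optimal worst-case volume ratio of $(1+k/o)^{-1/2}$, up to factors polylogarithmic in the number of generators. Removing all auxiliary degrees of freedom costs at most a factor logarithmic in the order. In high dimension, these bounds favor reducing $o_d$ before discarding generators.

The constants have not been optimized and are too large to predict performance on small examples. The exact logarithmic factors in \eqref{main} remain open. So do the trade-off under a separate limit on the number of equality constraints and the extension of Theorem~\ref{thm:limit} to approximations with semidefinite constraints.

\end{document}
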